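# A short convergence proof for approximate norm descent methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We reconsider the theorems of Morini, Porcelli and Toint which guarantee that the limit of their projected approximate norm descent method solves a convex-constrained nonlinear system. For a continuously differentiable system and spectral residual steps, we prove that the limit is a solution if, from some iteration on, the safeguard on the spectral coefficient is inactive and the projection does not alter the trial steps. The proof takes a few lines, and needs none of the original definiteness, conditioning, diagonal dominance or Lipschitz conditions on the Jacobian. The same argument gives their theorem on inexact Newton steps with an interior limit. Examples show that the hypothesis on the projection cannot be confined to the accepted steps: like the original proofs, ours also applies it to a trial step.

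**Keywords:** nonlinear systems of equations, convex constraints, spectral residual methods, nonmonotone linesearch.

**AMS Subject Classification:** 65H10, 90C56.

## 1 Introduction

Many large nonlinear systems have to be solved from function values alone. We are concerned here with the problem

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $\Omega\subseteq\mathbb R^n$ is nonempty, closed and convex, and $F$ is a continuous map from an open set containing $\Omega$ into $\mathbb R^n$.

Spectral residual methods [4, 5] move along $\pm F(x_k)$, scaled by a Barzilai–Borwein coefficient $\beta_k$ [1]. The Projected Approximate Norm Descent (PAND) algorithm of Morini, Porcelli and Toint [8] combines these directions, or more general Quasi-Newton ones, with a projection and a linesearch derived from [3, 6]. Its iterates converge under mild assumptions, and the central question is whether the limit $x^*$ solves (1). The main answers in [8] concern spectral steps that are eventually neither safeguarded nor projected. Theorem 5.2 there requires the Jacobian at $x^*$ to have a definite and well-conditioned symmetric part, and Theorem 5.3 requires strong diagonal dominance. Each proof encloses two Rayleigh quotients of average Jacobians in separate intervals, estimates an integral remainder and solves a quadratic inequality for the steplength. Theorem 5.4 treats inexact Newton steps by a third argument.

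Meli, Morini, Porcelli and Sgattoni [7, Theorem 5.3] followed this approach for unconstrained systems and further choices of $\beta_k$. In the positive definite case they isolated a lower bound on the product of $\beta_k$ and a Rayleigh quotient as the decisive condition, and secured it through bounds on the condition number. A shorter technique, used by La Cruz, Martínez and Raydan [4] and also in [2, Lemma 3.2], is to pass to the limit in the rejected linesearch tests. It gives $F(x^*)^TJ(x^*)F(x^*)=0$ when the required decrease is quadratic in the steplength. In PAND the required decrease is linear, and this conclusion can fail (Example 5.3). Papini, Porcelli and Sgattoni [9] obtained results of this type by changing the linesearch.

Our aim is a short proof for the unmodified algorithm. We borrow the passage to the limit from [4] and combine it with the following observation. If $F(x^*)\ne0$, the residuals have a limiting direction, so the two Rayleigh quotients that are bounded separately in [8] have the *same limit*. Since $\beta_k$ is the reciprocal of one of them, they cancel, and no matrix estimate is needed. That the Barzilai–Borwein quotient converges when the step directions do was noted by Birgin and Martínez [2, Theorem 3.3], in a study of superlinear convergence with unit steplengths. Here the convergence of the directions, up to sign, is supplied by the assumption to be refuted.

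One point of interpretation must be made explicit. Theorems 5.2 and 5.3 of [8] assume that the steps *taken* are unprojected, while their proofs use this for trial steps too. We prove the theorems in the sense used in those proofs, and under weaker hypotheses. If the assumption is restricted to the accepted steps, both statements are false (Example 5.1).

Section 2 recalls the algorithm and the known results, and Section 3 shows that the iterates converge. The main theorem and its companions are proved in Section 4. Section 5 contains the examples, which play no part in the proofs, and Section 6 closes the paper.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $P$ for the orthogonal projection onto $\Omega$, $J$ for the Jacobian of $F$, and $J_S=(J+J^T)/2$. The 2-norm condition number is $\kappa(\cdot)$, and $e_1$ is the first coordinate vector. We abbreviate $F_k=F(x_k)$, $J_k=J(x_k)$, $F_*=F(x^*)$ and $J_*=J(x^*)$.

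## 2 Preliminaries

We first describe the method of [8]. At iteration $k$, a trial step $p$ associated with the steplength $\lambda$ is submitted to the tests

$$\|F(x_k+p)\|\le(1-\alpha(1+\lambda))\|F_k\|, \tag{2}$$

$$p\neq0\quad\text{and}\quad\|F(x_k+p)\|\le(1+\eta_k-\alpha\lambda)\|F_k\|. \tag{3}$$

> **Algorithm 2.1: The PAND algorithm [8]**
>
> The data are $x_0\in\Omega$, $\alpha,\sigma\in(0,1)$ and a positive sequence $\{\eta_k\}$. Iteration $k\ge0$ has three steps.
>
> 1. Stop if $F_k=0$. Otherwise choose an invertible $B_k$ and let $d_k=-B_k^{-1}F_k$.
> 2. For $\lambda=1,\sigma,\sigma^2,\dots$, form $p_\pm(\lambda)=P(x_k\pm\lambda d_k)-x_k$. Try (2) on $p_+(\lambda)$ and $p_-(\lambda)$, then (3) on $p_+(\lambda)$ and $p_-(\lambda)$, and leave the loop at the first success.
> 3. Call the successful step $p_k$ and its steplength $\lambda_k$, and let $x_{k+1}=x_k+p_k$.

As our results are asymptotic, we consider runs that generate an infinite sequence $\{x_k\}$. Then $F_k\ne0$, $d_k\ne0$, and (2) implies (3). We shall use only two facts about the linesearch: $p_k$ satisfies (3) with $\lambda=\lambda_k$, and, if $\lambda_k<1$, both steps $p_\pm(\lambda)$ fail (3) for $\lambda=\lambda_k/\sigma$.

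The spectral residual version, PAND-SR, takes $B_k=\beta_k^{-1}I$, so that $d_k=-\beta_kF_k$. Given $0<\beta_{\min}<\beta_{\max}<\infty$ and $\beta_0\in[\beta_{\min},\beta_{\max}]$, it sets

$$b_k=\frac{p_k^T(F_{k+1}-F_k)}{\|p_k\|^2},\qquad
\beta_{k+1}=\begin{cases}\beta_{\min}&\text{if }\beta_{\min}|b_k|>1,\\ \beta_{\max}&\text{if }\beta_{\max}|b_k|<1,\\ 1/b_k&\text{otherwise.}\end{cases} \tag{4}$$

The next two assumptions are taken from [8], where $J$ is also required to be Lipschitz continuous.

**Assumption 2.1** *There are finite constants $\eta$ and $c_B$ such that $\sum_{k}\eta_k\le\eta$ and $\|B_k^{-1}\|\le c_B$ for all $k$.*

**Assumption 2.2** *$F$ is continuously differentiable on $\Omega$.*

For PAND-SR one can take $c_B=\beta_{\max}$. Theorems 5.2 and 5.3 of [8] suppose that

$$p_k=\pm\lambda_k\beta_kF_k\quad\text{and}\quad\beta_{\min}<|\beta_k|<\beta_{\max}\qquad\text{for all large }k, \tag{5}$$

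and conclude that $F_*=0$ under the following conditions, respectively.

- **(a)** $J_S(x^*)$ is positive or negative definite, and $\kappa(J_S(x^*))<1/\alpha$.
- **(b)** $J_*=(a_{ij})$ is nonsingular, its diagonal entries have one sign, and $R=\max_i|a_{ii}|/\min_i|a_{ii}|$ satisfies, for some $\nu\in(0,1)$,
$$R\sum_{i}\sum_{j\ne i}\frac{|a_{ij}|}{|a_{ii}|}\le\frac{1-\nu}{1+\nu},\qquad \alpha R<\frac{\nu(1-\nu)}{(2-\nu)(1+\nu)}.$$

Both proofs show that the unprojected step $\lambda d_k$ eventually passes (3) for all $\lambda$ up to a fixed $\lambda_*>0$, and infer that $\lambda_k\ge\min\{1,\sigma\lambda_*\}$. The inference presupposes that $p_+(\bar\lambda)=\bar\lambda d_k$ for all large $k$, where $\bar\lambda$ is the first of $1,\sigma,\sigma^2,\dots$ not exceeding $\lambda_*$. We record a weaker form of this requirement.

**Assumption 2.3** *There is a $\bar\lambda>0$ such that $x_k+\bar\lambda d_k\in\Omega$ for infinitely many $k$.*

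It holds with $\bar\lambda=1$ if the trial steps are eventually unprojected, in particular if $\Omega=\mathbb R^n$. As we show next, it also holds whenever the limit is an interior point.

## 3 Convergence analysis

The content of this section is known [8, §§4–5], and the summation argument goes back to Li and Fukushima [6]. We include the proof to keep the paper self-contained.

**Theorem 3.1** *Under Assumption 2.1, the PAND iterates converge to a point $x^*\in\Omega$ and $\{d_k\}$ is bounded. Moreover,*

*(i) if $F_*\ne0$, then $\lambda_k\to0$;*

*(ii) if $x^*\in\operatorname{int}(\Omega)$, there is a $\bar\lambda>0$ such that $x_k\pm\bar\lambda d_k\in\Omega$ for all large $k$.*

**Proof.** By (3), $\|F_k\|\le\prod_{j<k}(1+\eta_j)\|F_0\|\le e^\eta\|F_0\|$, so $\{d_k\}$ is bounded. Using (3) again,

$$\alpha\lambda_k\|F_k\|\le\|F_k\|-\|F_{k+1}\|+\eta_ke^\eta\|F_0\|,$$

and summation gives

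$$\sum_{k=0}^\infty\lambda_k\|F_k\|\le\frac{1+\eta e^\eta}{\alpha}\,\|F_0\|. \tag{6}$$

Since $P$ is nonexpansive and fixes $x_k$, we have $\|p_k\|\le c_B\lambda_k\|F_k\|$. Hence $\sum_k\|p_k\|<\infty$, and $\{x_k\}$ converges in the closed set $\Omega$. Item (i) follows from (6) and $F_k\to F_*$, and item (ii) from the boundedness of $\{d_k\}$. □

## 4 Conditions for the limit to be a solution

The only fact from calculus that we need is

$$F(y)-F(x)=J_*(y-x)+o(\|y-x\|)\qquad\text{as }x,y\to x^*\text{ in }\Omega. \tag{7}$$

It holds under Assumption 2.2, because the remainder equals $\int_0^1\big(J(x+t(y-x))-J_*\big)(y-x)\,dt$. We measure the relative rate of decrease of $\|F\|$ along $d_k$ by

$$\theta_k=-\frac{F_k^TJ_*d_k}{\|F_k\|^2}.$$

We begin by showing that this rate cannot stay above $\alpha$ by a fixed margin when the method fails.

**Lemma 4.1** *Let Assumptions 2.1–2.3 hold. If the limit of the PAND iterates satisfies $F_*\ne0$, then $\liminf_{k\to\infty}\theta_k\le\alpha$.*

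**Proof.** By Theorem 3.1, $t_k=\lambda_k/\sigma$ tends to zero. Assumption 2.3 and convexity therefore give infinitely many $k$ with $t_k<1$ and $x_k+t_kd_k\in\Omega$. For these $k$, the nonzero step $p_+(t_k)=t_kd_k$ was tried and failed (3). By (7) and the boundedness of $\{d_k\}$,

$$(1-\alpha t_k)^2\|F_k\|^2<\|F(x_k+t_kd_k)\|^2=\|F_k+t_kJ_*d_k+o(t_k)\|^2=(1-2t_k\theta_k)\|F_k\|^2+o(t_k). \tag{8}$$

Subtract $\|F_k\|^2$ and divide by $2t_k\|F_k\|^2$. As $\|F_k\|\to\|F_*\|>0$, we obtain $\theta_k\le\alpha+o(1)$ along these indices. □

We can now prove the main theorem. It covers cases (a) and (b) together, since it uses neither condition.

**Theorem 4.2** *Let Assumptions 2.1–2.3 hold, and suppose that the iterates of PAND-SR satisfy (5). Then their limit $x^*$ solves (1).*

**Proof.** Suppose that $F_*\ne0$, and let $q=F_*^TJ_*F_*/\|F_*\|^2$. For large $k$ the step $p_k$ is a nonzero multiple of $F_k$, so (7) gives

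$$b_k=\frac{p_k^TJ_*p_k}{\|p_k\|^2}+o(1)=\frac{F_k^TJ_*F_k}{\|F_k\|^2}+o(1)\longrightarrow q. \tag{9}$$

Since $d_k=-\beta_kF_k$ and $\{\beta_k\}$ is bounded,

$$\theta_k=\beta_k\,\frac{F_k^TJ_*F_k}{\|F_k\|^2}=\beta_kq+o(1)=\beta_kb_{k-1}+o(1). \tag{10}$$

By (4) and (5), $\beta_kb_{k-1}=1$ for large $k$. Thus $\theta_k\to1>\alpha$, contrary to Lemma 4.1. □

Assumption 2.3 served only to make $x_k+(\lambda_k/\sigma)d_k$ feasible infinitely often. Without it, the proof yields an alternative: either $F_*=0$, or $x^*$ lies on the boundary of $\Omega$ and the last rejected step $p_+(\lambda_k/\sigma)$ is altered by the projection for all large $k$.

For an interior limit, the same computation also describes what happens when (5) is dropped.

**Theorem 4.3** *Let Assumptions 2.1 and 2.2 hold, and suppose that the limit $x^*$ of the PAND-SR iterates lies in $\operatorname{int}(\Omega)$. Then*

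$$|F_*^TJ_*F_*|\le\frac{\alpha}{\beta_{\max}}\,\|F_*\|^2. \tag{11}$$

*In particular, $F_*=0$ if $J_S(x^*)$ is definite and all its eigenvalues exceed $\alpha/\beta_{\max}$ in modulus.*

**Proof.** We may assume that $F_*\ne0$. By Theorem 3.1, the steps $p_\pm(\lambda_k)$ and $p_\pm(\lambda_k/\sigma)$ are unprojected for large $k$. Hence (9) and (10) hold. Moreover, (8) applies to both $d_k$ and $-d_k$, giving $|\theta_k|\le\alpha+o(1)$. In each of the three cases of (4) we have $|\beta_kb_{k-1}|\ge\min\{1,\beta_{\max}|b_{k-1}|\}$. In the limit, $\min\{1,\beta_{\max}|q|\}\le\alpha$, which is (11) because $\alpha<1$. The last claim follows from $F_*^TJ_*F_*=F_*^TJ_S(x^*)F_*$. □

With the parameters used in the experiments of [8], $\alpha/\beta_{\max}=10^{-34}$. We finish with general matrices $B_k$ and recover [8, Theorem 5.4], without Lipschitz continuity.

**Theorem 4.4** *Let Assumptions 2.1 and 2.2 hold, and suppose that the limit $x^*$ of the PAND iterates lies in $\operatorname{int}(\Omega)$. If $\|J_kd_k+F_k\|\le\tau\|F_k\|$ for some $\tau<1-\alpha$ and all large $k$, then $F_*=0$.*

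**Proof.** Assumption 2.3 holds by Theorem 3.1(ii). If $F_*\ne0$, then $J_k\to J_*$, the boundedness of $\{d_k\}$ and the Cauchy–Schwarz inequality give

$$\theta_k=1-\frac{F_k^T(J_kd_k+F_k)}{\|F_k\|^2}+o(1)\ge1-\tau+o(1).$$

Since $1-\tau>\alpha$, this contradicts Lemma 4.1. □

## 5 Examples

In this section we show that Assumption 2.3 cannot be removed from Theorem 4.2, even under (a) or (b), and that the constant in (11) is optimal.

### 5.1 Projected trial steps

In our first two examples $F$ is affine, $F(se_1)=(1+s)e_1$, and $se_1\in\Omega$ for all $s\ge0$. Given a power $r\le1/4$ of $\sigma$, we set

$$\mu_k=r^{k+1},\qquad\eta_k=\alpha\mu_k,\qquad\varphi_k=\prod_{j\ge k}(1-\mu_j)^{-1}.$$

Then $\varphi_k$ decreases to $1$. Since $\prod_{j\ge k}(1-\mu_j)\ge1-\sum_{j\ge k}\mu_j$, we also have

$$1\ge\Big(1-\frac{\mu_k}{1-r}\Big)\varphi_k. \tag{12}$$

We run PAND-SR with $x_0=(\varphi_0-1)e_1$ and $\beta_{\min}<\beta_0=1<\beta_{\max}$, and claim that

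$$x_k=(\varphi_k-1)e_1,\qquad\beta_k=1,\qquad\lambda_k=\mu_k,\qquad p_k=-\lambda_k\beta_kF_k\qquad\text{for all }k. \tag{13}$$

Thus Assumptions 2.1 and 2.2 and condition (5) hold, and yet $x^*=0$ and $F_*=e_1$.

To prove (13) by induction, suppose that $x_k$ and $\beta_k$ are as stated, so that $d_k=-\varphi_ke_1$. The bound in (3) is then

$$(1-\alpha(\lambda-\mu_k))\,\varphi_k. \tag{14}$$

For $\lambda\ge\mu_k$, the step $p_-(\lambda)$ gives the residual norm $(1+\lambda)\varphi_k$ and fails. The step $p_+(\mu_k)=\mu_kd_k$ leads to $(\varphi_{k+1}-1)e_1$, passes (3), and gives $b_k=1$. It remains to check, in each example, that $p_+(\lambda)$ fails (3) for $\mu_k/\sigma\le\lambda\le1$.

**Example 5.1** Let $n=1$, $F(x)=1+x$, $\Omega=[0,\infty)$, $\alpha=1/10$ and $r=\sigma=1/20$. Since $J=1$, both (a) and (b) hold, the latter with $\nu=1/2$. For $\lambda\ge20\mu_k$, the bound (14) is at most $(1-\frac{19}{10}\mu_k)\varphi_k$, which is less than $1$ by (12). As $|F|\ge1$ on $\Omega$, the step $p_+(\lambda)$ fails.

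The same failure occurs with the values of $\alpha$ and $\sigma$ used in [8].

**Example 5.2** Let $\alpha=10^{-4}$, $\sigma=1/2$, $r=1/4$, and

$$F(u,v)=(1+u+5v,\;13v),\qquad\Omega=\{(u,v):u+v\ge0\}.$$

The eigenvalues of $J_S$ are $1/2$ and $27/2$, so (a) holds. For $\lambda\ge2\mu_k$ we have $x_k+\lambda d_k=(-s,0)$, where by (12)

$$s=1-(1-\lambda)\varphi_k\ge\big(\lambda-\tfrac43\mu_k\big)\varphi_k\ge\tfrac13\lambda\varphi_k.$$

The projection of this point is $(-s/2,s/2)$. There the first component of $F$ equals $1+2s=(1-\lambda)\varphi_k+3s\ge\varphi_k$, which exceeds (14). Hence $p_+(\lambda)$ fails.

### 5.2 An active safeguard

**Example 5.3** Apply PAND-SR to $F(x)=qx$ on $\Omega=\mathbb R$, with $0<q<\alpha/\beta_{\max}$, $x_0\ne0$ and any summable positive sequence $\{\eta_k\}$. Each linesearch terminates because $\eta_k>0$, and

$$|F_{k+1}|\ge(1-\lambda_k\beta_{\max}q)\,|F_k|>0.$$

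Comparison with (3) gives $(\alpha-\beta_{\max}q)\lambda_k\le\eta_k$. Hence $\sum_k\lambda_k<\infty$ and $|F_*|\ge|F_0|\prod_k(1-\lambda_k\beta_{\max}q)>0$. Since $F_*^TJ_*F_*=q|F_*|^2$, no constant smaller than $\alpha/\beta_{\max}$ is possible in (11).

## 6 Conclusion

The three sufficient conditions of [8] for convergence to a solution follow from one first-order expansion at the last rejected trial step, once the hypothesis on the projection is understood as in the original proofs. For spectral steps, the Barzilai–Borwein coefficient cancels the Rayleigh quotient in that expansion, which makes conditions (a) and (b) unnecessary. The argument is by contradiction, so it does not produce the explicit lower bounds on $\lambda_k$ that arise within the proofs of [8]. It does show that, for a continuously differentiable system, an interior limit of PAND-SR can fail to be a solution only if that quotient is at most $\alpha/\beta_{\max}$ in modulus.

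## References

Theorem numbers refer to the arXiv versions of [2] and [7] and to the accepted manuscript of [8].

[1] J. Barzilai, J.M. Borwein, *Two-point step size gradient methods*, IMA J. Numer. Anal., 8 (1988), pp. 141–148.

[2] E.G. Birgin, J.M. Martínez, *Secant acceleration of sequential residual methods for solving large-scale nonlinear systems of equations*, arXiv:2012.13251.

[3] S.C. Eisenstat, H.F. Walker, *Globally convergent inexact Newton methods*, SIAM J. Optim., 4 (1994), pp. 393–422.

[4] W. La Cruz, J.M. Martínez, M. Raydan, *Spectral residual method without gradient information for solving large-scale nonlinear systems of equations*, Math. Comput., 75 (2006), pp. 1429–1448.

[5] W. La Cruz, M. Raydan, *Nonmonotone spectral methods for large-scale nonlinear systems*, Optim. Method. Softw., 18 (2003), pp. 583–599.

[6] D.H. Li, M. Fukushima, *A derivative-free line search and global convergence of Broyden-like method for nonlinear equations*, Optim. Method. Softw., 13 (2000), pp. 181–201.

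[7] E. Meli, B. Morini, M. Porcelli, C. Sgattoni, *Solving nonlinear systems of equations via spectral residual methods: stepsize selection and applications*, J. Sci. Comput., 90 (2022); arXiv:2005.05851.

[8] B. Morini, M. Porcelli, Ph.L. Toint, *Approximate norm descent methods for constrained nonlinear systems*, Math. Comput., 87 (2018), pp. 1327–1351.

[9] A. Papini, M. Porcelli, C. Sgattoni, *On the global convergence of a new spectral residual algorithm for nonlinear systems of equations*, Boll. Unione Mat. Ital., 14 (2021), pp. 367–378.
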